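# WHEN ONE LOSS CAN REPLACE ANOTHER: A COMPARISON THEOREM AND THE COST OF VALUE-MONOTONICITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A loss is value-monotone when its value follows the evaluation metric, and this property has been proposed as a design goal for survival losses. We determine what a learner gives up by training on such a loss, through a comparison theorem for arbitrary losses of fixed batch size. The learner sees the data only through noisy queries to its loss, and the marginal law of the outcome is fixed and known. To each loss we attach its *invisible directions*, the transfers of outcome mass between predictions that leave its value unchanged. We prove that one loss can simulate every algorithm that reads another's values, up to a bounded list of candidate answers, if and only if each of its invisible directions is also invisible to the other. For finitely many outcomes the overhead is polynomial. When the inclusion fails, the first loss is exponentially slower on some family of problems, whichever informative metric is used for evaluation. Every rank metric has an invisible direction that the Cox and discrete-time likelihoods lack. The resulting gap appears already in the Gaussian linear Cox model with binned times. For condition number κ up to exponential in the dimension, the discrete-time likelihood needs a number of queries logarithmic in κ, while any rank metric, or the sigmoid concordance loss, needs Ω(κη²) queries at precision η. The lower bounds extend to every value-monotone objective with a Lipschitz link, provided its values are read with error twice its tolerance.

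## 1 INTRODUCTION

A training loss has two jobs. It reports how good the current model is, and it supplies the information from which a better model is found. A loss that equals the evaluation metric does the first job perfectly. Whether it can do the second is a separate question.

Anonymous (2027) study the first job in survival prediction; see also Chen et al. (2026). They call a loss value-monotone if it is a decreasing function of the concordance index (C-index) up to a stated tolerance. They show that the sigmoid concordance loss (SCL) has this property under a gap condition, and that likelihoods lack it because they respond to transformations the metric ignores. They close by suggesting, as a diagnostic, that one compare the invariances of a loss with those of the metric.

We show that a comparison of invariances gives an exact theorem about the second job. Suitably defined, the invariances of a loss determine what can be learned through it. A loss that shares the metric's invariances therefore shares its limits as a training signal.

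**Contributions.**

- We give a necessary and sufficient condition for one minibatch loss to simulate another, on any outcome space (Theorem 1). For finitely many outcomes the worst-case gap between two losses is either polynomial or exponential.
- For finitely many outcomes, we characterize the informative metrics that can be tracked at only polynomial cost. No rank metric is among them (Theorem 2).
- We show that the SCL and the C-index simulate each other at every temperature, while concordance indices with non-proportional weights are incomparable (Corollary 1).
- We exhibit the gap between likelihood and every rank metric in a correctly specified Gaussian linear Cox model (Theorem 3).

All results concern algorithms whose access to the data consists of noisy loss values or derivatives. The batch size and the outcome marginal are fixed. The separations are worst-case statements, and we make no claim about any particular cohort.

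## 2 RELATED WORK

**Comparing optima against comparing signals.** Consistency theory relates the minimizers and excess risks of two losses (Bartlett et al., 2006), and value-monotonicity relates their values. Neither asks whether a good model can be found. Our question is modelled on the comparison of experiments (Blackwell, 1953), with adaptive queries in place of observations. Barak et al. (2022) describe training that makes progress while the monitored curves stay flat. Our lower bounds identify problems on which a learner must use a signal that the metric does not show.

**Losses as restricted queries.** We work within the statistical query model (Kearns, 1998). For Boolean labels and losses on single examples, Feldman (2008; 2009) showed that the 0–1 and linear losses give the correlational queries of Bshouty & Feldman (2002), whereas the quadratic loss gives all statistical queries. Feldman (2011) showed that this gap affects even conjunctions. The closest work is Joshi et al. (2024), who obtain tight exponents for any single-example loss on one task, recovering the support of a sparse function under a known product distribution. Their exponents are finer than our polynomial equivalence. Our theorem compares losses over all tasks and covariate distributions, and it covers losses that couple the members of a batch, as every rank metric does. Such losses are nonlinear in the data distribution, so comparing linear spans no longer suffices. Feldman & Ghazi (2017) study unrestricted queries on batches, whereas ours must come from one given loss.

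**Borrowed techniques.** Our lower bounds use the orthogonality argument of Blum et al. (1994) and the treatment of Gaussian gradient noise in Abbe & Sandon (2020). They also use parities with a planted hint, as in Daniely & Malach (2020), and hidden Gaussian directions, as in Diakonikolas et al. (2017). The simulation shares an idea with Li et al. (2008): a new vector is either explained by earlier ones or adds a dimension. Theorem 3(a) uses recursive preconditioning, as in Kamath et al. (2019).

## 3 INVISIBLE DIRECTIONS

**Setup.** A *problem* is a law $P$ of covariates $X$ and outcome $Y\in\mathcal Y$. In survival prediction $Y=(t,\delta)$ is a time and an event indicator, and we assume that comparable pairs occur with positive probability. The marginal $\pi$ of $Y$ is fixed and known, with full support if $\mathcal Y$ is finite. Everything else about $P$ is arbitrary.

A *loss* has an output set $O$, a reference output $o_0$, a batch size $B$ and a kernel $\ell(o_1,y_1,\dots,o_B,y_B)$. The kernel is bounded on each finite set of outputs, and without loss of generality symmetric in the $B$ subjects. A *model* $f$ is a measurable map from covariates to outputs, or a randomized map with finitely many outputs. Its loss is
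$$L_P(f)=\mathbb E\,\ell\big(f(X_1),Y_1,\dots,f(X_B),Y_B\big)$$
over independent subjects. We write $\ell_f$ for the integrand averaged over the randomness of $f$.

A *metric* $M$ is such a functional with kernel scaled into $[-1,1]$, higher being better. Its chance level $M_0$ is its supremum over finite-output models independent of $Y$. It is *informative* if some finite-output model exceeds $M_0$ on some problem. It is a *rank metric* if its kernel depends only on the outcomes sorted by a real score, with ties broken at random. The C-index and the AUC are rank metrics. So are NDCG, reciprocal rank, recall at $k$ and average precision on lists of $B$ independent items.

**Access to the data.** A *value query* at precision $\eta$ names a set $O_1\ni o_0$ and a model with outputs in $O_1$. The answer is within $\eta H$ of $L_P(f)$, where $H$ is the supremum of $|\ell|$ over those outputs.

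Our lower bounds allow more. A *general query* is a function $\Phi$ of a batch, with $|\Phi|\le1$, that is a limit of linear combinations of the functions $\ell_f$, pointwise in the covariates and uniformly in the outcomes. The answer is within $\eta$ of $\mathbb E_P\Phi$. For a smooth loss this includes every bounded gradient or Hessian coordinate, suitably scaled, of any differentiable architecture.

**What a loss sees.** Let $\mathcal V$ be the space of signed measures on $\mathcal Y$ with bounded density relative to $\pi$. For $K$ outcomes, $\mathcal V=\mathbb R^K$. A *table* is a finite sum $\nu=\sum_o\delta_o\otimes a_o$ with *rows* $a_o\in\mathcal V$ adding to $\pi$, and we put $L(\nu)=\int\ell\,d\nu^{\otimes B}$. The joint law of $(f(X),Y)$ for a finite-output model is a table, and $L(\nu)$ is then its loss.

**Definition 1 (Invisible direction).** *Let $V\subseteq\mathcal V$ be a finite-dimensional subspace containing $\pi$. A vector $v\in V$ is invisible to $L$ on $V$ if*
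$$L\big(\nu+(\delta_{o'}-\delta_o)\otimes v\big)=L(\nu)$$
*for all outputs $o,o'$ and all tables $\nu$ with rows in $V$. We write $N_L(V)$ for the set of such $v$.*

The dependence on $V$ matters. A loss may notice one difference between subjects only by comparison with another, and $V$ records which differences are available.

For $1\le r\le B$ and outputs $o_1,\dots,o_r$, define the multilinear *forms* of $L$ by
$$D_{o_1\dots o_r}(b_1,\dots,b_r)=\int\ell\;d\Big[\bigotimes_{j\le r}\big((\delta_{o_j}-\delta_{o_0})\otimes b_j\big)\otimes(\delta_{o_0}\otimes\pi)^{\otimes(B-r)}\Big].$$
For a function $g$ of the covariates with $|g|\le1$, let $A(g)\in\mathcal V$ have density $\mathbb E_P[g(X)\mid Y=y]$. The forms both detect invisibility and can be measured.

**Lemma 1 (Forms).**

*(a) A vector $v\in V$ lies in $N_L(V)$ if and only if $D(v,b_2,\dots,b_r)=0$ for every form $D$ of $L$ and all $b_j\in V$.*

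*(b) For a fixed form $D$, the number $D(A(g_1),\dots,A(g_r))$ can be found to within $O(\eta)$ from $O(1)$ value queries at precision $\eta$, using a fixed set of at most $B+1$ outputs.*

To apply this to concordance, let $c(y,y')$ be a bounded pair weight, such as the comparable-pair indicator of Harrell et al. (1982) or its truncated reweighting by Uno et al. (2011). Put
$$\omega(a,b)=\iint\big(c(y,y')-c(y',y)\big)\,a(dy)\,b(dy').$$
A *concordance objective* has kernel $c(y,y')\big(\tfrac12+k(o-o')\big)$, symmetrized, with $k$ bounded, odd and nonzero. The C-index has $k(z)=\tfrac12\operatorname{sign}z$, and the SCL at temperature $\tau$ has $k(z)=-\tfrac12\tanh(z/2\tau)$.

**Proposition 1 (The standard objectives).**

*(a) Every rank metric has $\pi\in N_M(\mathbb R\pi)$.*

*(b) A concordance objective has $N_L(V)=\{v\in V:\omega(v,b)=0\text{ for all }b\in V\}$.*

*(c) The Cox partial likelihood on batches of size $B\ge2$ has $N_L(\mathbb R\pi)=\{0\}$.*

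*(d) On binned outcomes, the discrete-time logistic-hazard likelihood has $N_L(V)=\{0\}$ for every $V$.*

Part (c) holds because the Cox value of an uninformative score depends on its scale. This is the sensitivity to rescaling that prevents the Cox loss from being value-monotone.

## 4 THE COMPARISON THEOREM

**Definition 2 (Simulation).** *$L$ simulates $L'$ if, for every finite output set $O_1$ and every $\eta>0$, there is an overhead $n$ with the following property. Any algorithm making $q\ge1$ value queries to $L'$, with outputs in $O_1$ and precision $\eta$, can be converted into one making at most $nq$ value queries to $L$ at precision $1/n$. On every problem the new algorithm returns at most $n$ candidates, one of which is the result of the original algorithm under some valid sequence of answers.*

The overhead does not depend on $q$, on the covariate space or on the problem. Randomized algorithms are handled by fixing their coins. When the candidates are models, a held-out set can choose among them.

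**Definition 3 (Hardness).** *A finite family of problems is $\beta$-hard for $L$ at level $M>t$ if the following holds for a uniformly drawn member. Any randomized algorithm that makes $q$ general queries to $L$ and returns $n$ models includes a model with $M>t$ with probability*

- *at most $\beta(q/\eta^2+n)$, for some valid way of answering at precision $\eta$; and*
- *at most $\sqrt{\beta q}/\eta+\beta n$, if the answers instead carry independent $N(0,\eta^2)$ noise.*

**Theorem 1 (Comparison of losses).** *Fix $\pi$ and two losses $L,L'$. Then $L$ simulates $L'$ if and only if*
$$N_L(V)\subseteq N_{L'}(V)\quad\text{for every finite-dimensional }V\ni\pi.\tag{1}$$
*Moreover:*

*(a) If (1) holds and $\mathcal Y$ is finite, the overhead is at most $(m/\eta)^c$ for queries with at most $m\ge2$ outputs each and $\eta\le1/2$. The constant $c$ depends only on $\pi,L,L'$.*

*(b) If (1) fails, then for every informative metric $M$ there are constants $t$ and $\gamma>0$ and, for each $d$, a family of problems with $O(d)$-bit covariates with two properties. First, $O(d)$ nonadaptive value queries to $L'$ at precision $\Omega(1/d)$ find a model with $M\ge t+\gamma$. Second, the family is $O(2^{-d})$-hard for $L$ at level $M>t$.*

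*Proof sketch.* Values of $L$ need not determine values of $L'$, so queries cannot be translated one at a time. The simulator instead keeps a few reference rows and guesses their values. It uses Lemma 1 to test whether each new row equals a combination of reference rows up to a nearly invisible direction. If so, (1) and the Łojasiewicz inequality show that $L'$ barely sees the difference. If not, the row adds a dimension, which can happen only $K-1$ times. Compactness replaces this count for general outcomes. For the converse, we hide a good model behind a parity and write the parity's key along a direction that only $L'$ sees. The full proof is in Appendices A.2 to A.4. □

**What the theorem gives.** For finitely many outcomes, a loss matters up to polynomial factors only through its invisible directions. The comparison is also the same for every informative evaluation metric.

Part (a) covers gradient methods when $L'$ is twice continuously differentiable and the model has bounded outputs of fixed dimension and a bounded Jacobian. A gradient coordinate is then within $O(s)$ of a difference quotient of step $s$ between two models rounded to mesh $s^2$.

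**Where the guarantee weakens.** The list is necessary, and its exponent must grow with the number of outcomes. For $K\ge3$, take outputs $\{0,1,2\}$ and
$$L(\nu)=\|a_1-a_1(\mathcal Y)\pi\|_2^2+a_2(\mathcal Y).$$
This loss has batch size two and no nonzero invisible direction. Let $X$ be a uniform sign and let $Y$ have conditional law $\pi+Xv$, where $v$ has sum zero and a fixed small Euclidean norm. No value of $L$ depends on $v$, while the discrete-time likelihood finds $v$ to within $O(\eta)$. Any simulation therefore needs $\Omega(\eta^{-(K-2)})$ candidates.

## 5 THE COST OF VALUE-MONOTONICITY

**Objectives that track a metric.** Let $\widetilde L_P(f)$ be any real function of a problem and a model, not necessarily a minibatch average. Call it *$(\varepsilon,\Lambda)$-value-monotone* in $M$ if
$$|\widetilde L_P(f)-h(M_P(f))|\le\varepsilon$$
for all problems under consideration and all models the algorithm may query, where $h$ is decreasing and $\Lambda$-Lipschitz. This is the definition of Anonymous (2027), with the added requirements that the link $h$ be Lipschitz and common to the problems. A *statistical query* asks for $\mathbb E_P\phi(X,Y)$ with arbitrary $|\phi|\le1$.

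**Theorem 2 (Which metrics can be tracked cheaply).** *Let $M$ be informative.*

*(a) Suppose $\mathcal Y$ is finite and $N_M(V)=\{0\}$ for all $V$. Any learner making $q$ statistical queries at precision $\eta$ can be replaced by one making $q\cdot\mathrm{poly}(1/\eta)$ value queries to $M$ at precision $1/\mathrm{poly}(1/\eta)$. The new learner returns a single model, at most $\eta$ worse in $M$ than that of some valid run of the original.*

*(b) Suppose instead that some direction is invisible to $M$ but not to a loss $L'$. Take the families of Theorem 1(b) with $L=M$, on which $L'$ reaches $M\ge t+\gamma$ in $O(d)$ queries. An algorithm that reads $q$ values of an $(\varepsilon,\Lambda)$-value-monotone objective, with adversarial absolute error $2\varepsilon$, and returns $n$ models reaches $M>t$ with probability*
$$O\big((q\Lambda^2/\varepsilon^2+n)\,2^{-d}\big).$$

By Proposition 1, part (b) applies with the discrete-time likelihood whenever the outcomes are binned and the condition in (a) fails. It also applies to every informative rank metric with the Cox loss, in discrete or continuous time.

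Some condition on the reading error is unavoidable, since adding a small multiple of a bounded loss to $-M$ preserves value-monotonicity and can add power. The theorem says that this extra power can be used only by reading the loss more finely than twice its tolerance. For the SCL no such condition is needed.

**Corollary 1 (Concordance objectives).** *Two concordance objectives with nonzero forms $\omega,\omega'$ simulate each other if the forms are proportional. Otherwise neither simulates the other. In particular, the SCL at any fixed temperature and the C-index simulate each other.*

Thus, when the Harrell and Uno weights are not proportional, there are problems on which Harrell's index is exponentially easier to raise by training on Uno's. The same holds with the two exchanged.

**A correctly specified linear model.** The families in Theorem 1(b) are built for the purpose, but the gap also occurs in a standard model. Let $X\sim N(0,\Sigma)$ in $\mathbb R^d$ with $\kappa^{-1}I\preceq\Sigma\preceq I$, and let the log-hazard $\xi=\langle\theta,X\rangle$ have variance one. Both $\Sigma$ and $\theta$ are unknown. Fix a baseline hazard, an independent censoring law and finitely many time bins. Then $Y$ is finite and depends on $X$ through a fixed law given $\xi$. We assume $\mathbb E[\xi\mathbf 1\{Y=y\}]>0$ for some $y$, as holds for an event in the first bin when censoring occurs at bin ends.

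**Theorem 3 (Gaussian linear Cox model).** *Let $\kappa\ge4$ and $0<\gamma<1$.*

*(a) With $O(d^2\log\kappa)$ value queries to the discrete-time likelihood at precision $1/\mathrm{poly}(d/\gamma)$, one finds a linear score $f$ with $\mathbb E(f(X)-\xi)^2\le\gamma^2$. Every rank metric of $f$ is within $O(\gamma)$ of its value at $\xi$.*

*(b) Let $M$ be a rank metric. Let $L$ be any loss with $\pi\in N_L(\mathbb R\pi)$, such as a rank metric or the SCL. Suppose both have batch size at most $B$, and $\kappa\le e^{d/(8B+16)}$. Then a finite subfamily of these problems is $O(\gamma^{-2}\kappa^{-1})$-hard for $L$ at level $M>M_0+\gamma$. The bound of Theorem 2(b) also holds at this level, with $\gamma^{-2}\kappa^{-1}$ in place of $2^{-d}$.*

*Proof sketch.* A likelihood reveals the scale of a score, so it can whiten the covariates in $O(\log\kappa)$ rounds. A loss to which $\pi$ is invisible gives every uninformative score the same value, so it cannot locate a thin direction that carries the signal. The full proof is in Appendix A.6. □

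## 6 DISCUSSION

Invariance plays two opposite roles. A loss must respect the metric's invariances for its value to be readable. Yet whenever it ignores a direction that a competitor sees, it is exponentially slower on some family of problems. For rank metrics the two jobs of a loss therefore conflict. This gives a worst-case reason to train on a likelihood and monitor concordance separately.

The comparison also covers side information. Whitening with unlabelled covariates removes the obstacle in Theorem 3. In our terms, access to covariate averages adds the form $v\mapsto v(\mathcal Y)$ to the loss. With three or more outcomes, this does not remove all invisible directions of the C-index, since some nonzero $v$ has $v(\mathcal Y)=\omega(v,\pi)=0$.

Three limitations bound the results. The simulation establishes an equivalence and is too expensive to be a practical method. For infinitely many outcomes its overhead is finite, but we give no rate. Finally, the lower bounds assume adversarial or Gaussian query noise. They do not cover high-precision minibatch gradients, which can reveal individual samples (Abbe et al., 2021).

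## A THEORETICAL RESULTS AND PROOFS

Constants may depend on $\pi$ and on the losses and metric involved. In Appendix A.6 they may also depend on the fixed law of $Y$ given $\xi$. When several batch sizes occur, $B$ in an estimate denotes the largest.

### A.1 Forms and invisible directions

For outputs $o_1,\dots,o_m$, with repetitions allowed, and $b_1,\dots,b_m\in\mathcal V$, consider the table
$$\nu=\delta_{o_0}\otimes\pi+\sum_i(\delta_{o_i}-\delta_{o_0})\otimes b_i.$$
Every table has this shape, with the $b_i$ its rows at outputs other than $o_0$. By symmetry of the kernel,
$$L(\nu)=L(\delta_{o_0}\otimes\pi)+\sum_{r=1}^B\binom Br\sum_{i_1,\dots,i_r}D_{o_{i_1}\dots o_{i_r}}(b_{i_1},\dots,b_{i_r}).\tag{2}$$
A form is unchanged when its outputs and arguments are permuted together, so any argument can be moved to the first position. Taking $m=r$ and replacing $b_i$ by $t_ib_i$, the coefficient of $t_1\cdots t_r$ in (2) is
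$$r!\binom Br D_{o_1\dots o_r}(b_1,\dots,b_r).\tag{3}$$

**Proof of Lemma 1.** (a) Let $b_1=v$ be invisible and let $b_2,\dots,b_r\in V$. The polynomial in $t$ just described has period one in $t_1$, so it does not depend on $t_1$. Hence (3) vanishes. Conversely, moving $v$ from $o$ to $o'$ appends the pairs $(o',v)$ and $(o,-v)$ to the list in (2). If the forms vanish as stated, every new summand is zero.

(b) By multilinearity, assume $0\le g_j\le1$. For $t\in[0,1/B]^r$, let the model output $o_j$ with probability $t_jg_j(x)$, and $o_0$ otherwise. Its table has $b_j=t_jA(g_j)$, so its loss is a polynomial of degree at most $B$ in $t$. Interpolation expresses (3) as a fixed linear combination of values on a fixed grid. □

**Proof of Proposition 1.** Write $\bar\ell(o_1,\dots,o_B)$ for the mean of $\ell$ over independent outcomes with law $\pi$. The tables with rows in $\mathbb R\pi$ have rows $p_o\pi$ with $\sum_o p_o=1$, and their loss is $\sum\bar\ell(o_1,\dots,o_B)\prod_i p_{o_i}$. Comparing coefficients of homogeneous polynomials, and using the symmetry of $\bar\ell$, gives
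$$\pi\in N_L(\mathbb R\pi)\iff\bar\ell\text{ is constant}.\tag{4}$$

(a) Independent outcomes are exchangeable, so sorting them by fixed scores does not change their law. Apply (4).

(b) Up to an additive constant, $L(\nu)=\frac12\sum_{o,o'}k(o-o')\,\omega(a_o,a_{o'})$. Definition 1 does not involve $o_0$, so take $o_0=0$. The forms are fixed nonzero multiples of
$$k(o)\,\omega(b,\pi)\qquad\text{and}\qquad\big(k(o-o')-k(o)+k(o')\big)\,\omega(b,b').$$
The second coefficient is not identically zero, because a bounded additive function vanishes. Apply Lemma 1(a), recalling that $\pi\in V$.

(c) The kernel is $\sum_i\delta_i\big(\log\sum_{j\in R(i)}e^{o_j}-o_i\big)$, with risk sets $R(i)=\{j:t_j\ge t_i\}$. Take i.i.d. scores independent of the outcomes. By Jensen's inequality,
$$\log\sum_{j\in R(i)}e^{o_j}\ge\log|R(i)|+\frac1{|R(i)|}\sum_{j\in R(i)}o_j.$$
So, given the outcomes, the term of each event has mean at least $\log|R(i)|$, which is its value at a constant score. The inequality is strict if the scores are nonconstant and $|R(i)|\ge2$. Hence $\bar\ell$ is not constant.

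(d) The output is a vector of logits and $\ell(o;t,\delta)=\sum_{j\le t}\log(1+e^{o_j})-\delta o_t$. With reference output zero, the form at $o=se_j$ is
$$D(v)=\big(\log(1+e^s)-\log2\big)\,v\{t\ge j\}-s\,v\{(j,1)\}.$$
The two functions of $s$ are linearly independent. The functionals $v\{t\ge j\}$ and $v\{(j,1)\}$ determine $v$, so the forms span the dual of $\mathcal V$. □

### A.2 Polynomial simulation for finitely many outcomes

Assume (1) and $\mathcal V=\mathbb R^K$, and write $|\cdot|$ for the $\ell^1$ norm. The $r$-linear forms on $\mathbb R^K$ make up a finite-dimensional space. Choose a finite set $\mathcal S$ of forms of $L$ that spans all its forms of each degree, rescaled so that $|D(b_1,\dots,b_r)|\le\prod_j|b_j|$. Choose $\mathcal S'$ likewise for $L'$.

For a set $Z$ of vectors, put
$$\|v\|_Z=\sup\big\{|D(v,z_2,\dots,z_r)|:D\in\mathcal S,\ z_j\in Z\big\},$$
with the empty supremum equal to zero. Define $\|v\|'_Z$ from $\mathcal S'$ in the same way. Let $[Z]$ be the convex hull of $Z\cup-Z$.

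We use the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7): *if $F,F'$ are continuous semialgebraic functions on a compact semialgebraic set and $F'$ vanishes wherever $F$ does, then $|F'|^N\le C|F|$ for some integer $N\ge1$ and constant $C$.*

**Lemma A1 (Nearly invisible directions).** *There are $C$ and $\alpha\in(0,1]$ such that, for every finite $Z\ni\pi$ in the unit ball, every $R\ge1$ and every $v\in R[Z]$,*
$$\|v\|'_Z\le CR\,\|v\|_Z^\alpha.$$

*Proof.* For $w,z_2,\dots,z_B$ in the unit ball, let $T=\{\pi,w,z_2,\dots,z_B\}$, $F=\|w\|_T$ and $F'=\|w\|'_T$. These are continuous semialgebraic functions of the tuple. If $F=0$, then $w\in N_L(\operatorname{span}T)$ by Lemma 1(a), and so $F'=0$ by (1). Therefore $F'\le CF^\alpha$.

Take $w=v/R$, and choose the $z_j\in Z$ to attain $\|v\|'_Z$. Then $\|v\|'_Z\le RF'$. Since $T\subseteq[Z]$, multilinearity gives $F\le\|w\|_Z\le\|v\|_Z$. □

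**Proof of Theorem 1(a).** For a large constant $C_1$, define
$$R_1=1,\qquad\rho_j=\Big(\frac{\eta}{C_1(mR_j)^B}\Big)^{1/\alpha},\qquad R_{j+1}=\frac{3R_j}{\rho_j}.$$
The $\rho_j$ decrease. As $K$ is fixed, $R_K$ and $1/\rho_K$ are bounded by a polynomial in $m/\eta$.

The simulator holds functions $g_1\equiv1,g_2,\dots,g_j$ with values in $[0,1]$. Their *reference rows* are $b_i=A(g_i)$. Only $b_1=\pi$ is known, and the simulator holds a guess $\tilde b_i$ for each of the others, with $\tilde b_1=\pi$. It maintains the invariant
$$|c|\le R_j\Big|\sum_{i\le j}c_ib_i\Big|\quad\text{for all }c\in\mathbb R^j.\tag{5}$$
This holds initially. It forces the reference rows to be linearly independent, so $j\le K$.

*The test.* Suppose the original algorithm queries $f$, whose rows are $a_o=A(\Pr[f(\cdot)=o])$ for $o\ne o_0$. Let $Z$ consist of these rows and the reference rows. By Lemma 1(b), estimate every form in $\mathcal S$ on every tuple from $Z$ to within $\rho_j/(3R_j)$. This takes $O(m^B)$ queries.

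By linearity in the first argument, these estimates give
$$\Big\|a_o-\sum_ic_ib_i\Big\|_Z$$
to within $\rho_j$, simultaneously for all $|c|\le2R_j$. For each row, look for such a $c$ with estimate at most $2\rho_j$. This is a linear feasibility problem.

*If some row $a_o$ fails.* Its distance from the span of the reference rows then exceeds $\rho_j$. To see this, suppose some $w$ in the span had $|a_o-w|\le\rho_j$. Then $|w|\le2$, so its coefficients satisfy $|c|\le2R_j$ by (5). Also $\|a_o-w\|_Z\le\rho_j$, so the row would have passed.

Make $a_o$ a new reference row. For $w=\sum_{i\le j}c_ib_i+sa_o$, the distance bound gives $|s|\le|w|/\rho_j$, and hence $|\sum_{i\le j}c_ib_i|\le2|w|/\rho_j$. Therefore
$$|c|+|s|\le(2R_j+1)|w|/\rho_j\le R_{j+1}|w|,$$
which is (5) for $j+1$. Branch over all guesses $\tilde b_{j+1}$ in a $\rho_K$-net of the unit ball, of size at most $(3/\rho_K)^K$. In each branch, repeat the test for the same query.

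*If every row passes.* Let $c_o$ be the coefficient vectors found, and put
$$\hat a_o=\sum_ic_{o,i}b_i,\qquad\tilde a_o=\sum_ic_{o,i}\tilde b_i.$$
Answer the query by evaluating expansion (2) for $L'$ at the known vectors $\tilde a_o$.

*Validity.* Follow a branch in which every guess is within $\rho_K$ of the truth. We have $\|a_o-\hat a_o\|_Z\le3\rho_j$ and $a_o-\hat a_o\in3R_j[Z]$. Lemma A1 gives
$$\|a_o-\hat a_o\|'_Z=O(R_j\rho_j^\alpha).$$
Each form of $L'$ occurring in (2) has norm at most $2^BH$. It is therefore a combination of members of $\mathcal S'$ with coefficients $O(H)$.

There are $O(m^B)$ terms in (2), and all $a_o,\hat a_o$ lie in $2R_j[Z]$. Replacing $a_o$ by $\hat a_o$ one argument at a time changes the total by $O(H(mR_j)^B\rho_j^\alpha)$. Replacing $\hat a_o$ by $\tilde a_o$ changes it by $O(H(mR_j)^B\rho_K)$. Both errors are $O(H\eta/C_1)$, so the answer is valid once $C_1$ is large enough.

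*Cost.* Discard any branch in which the original algorithm exceeds its query budget. There are at most $(3/\rho_K)^{K(K-1)}$ branches, and each runs at most $q+K$ tests. The list size, the query overhead and the inverse precision are thus polynomial in $m/\eta$. □

### A.3 Simulation for arbitrary outcomes

Assume (1), and fix an output set $O_1$ of size $m$ and a precision $\eta$. We may assume $H>0$.

All rows of models lie in $\mathcal A=\{a:0\le a\le\pi\}$, which is compact in the weak topology of $L^2(\pi)$. Every form is jointly continuous on powers of $\mathcal A$. Indeed, its bounded kernel is an $L^2$ limit of finite sums of products, and the corresponding forms converge uniformly there.

Define $\|\cdot\|'_Z$ using all the finitely many forms of $L'$ with outputs in $O_1$, without rescaling. Set $\epsilon=\eta H/(2Bm^B)$. Consider the compact set of tuples $(a,b,z_2,\dots,z_B)\in\mathcal A^{B+1}$ for which
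$$\|a-b\|'_T\ge\epsilon,\qquad T=\{\pi,a,b,z_2,\dots,z_B\}.$$
At each such tuple, (1) and Lemma 1(a) provide a form of $L$ that is nonzero with first argument $a-b$ and the other arguments in $T$. It remains nonzero on a neighbourhood. A finite subcover gives a finite set $\mathcal S$ of forms and a number $\rho>0$ such that $\|a-b\|_T>3\rho$ throughout the compact set. Consequently, for finite $Z$ with $\pi,a,b\in Z\subseteq\mathcal A$,
$$\|a-b\|_Z\le3\rho\implies\|a-b\|'_Z<\epsilon.\tag{6}$$

The pseudometrics $\|a-b\|_{\mathcal A}$ and $\|a-b\|'_{\mathcal A}$ are continuous, being suprema of continuous functions over a compact set. Hence $\mathcal A$ is totally bounded in both.

Run the simulator of Appendix A.2 with a simpler test. For each row $a_o$ and each reference row $b_i$, estimate $\|a_o-b_i\|_Z$ to within $\rho$. Match $a_o$ to some $b_i$ whose estimate is at most $2\rho$. If a row has no match, make it a reference row, branch over guesses from a finite $\epsilon$-net of $\mathcal A$ in $\|\cdot\|'_{\mathcal A}$, and repeat the test.

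The reference rows are $\rho$-separated in $\|\cdot\|_{\mathcal A}$. Their number, and hence the number of branches, is bounded independently of $q$ and of the problem.

Once all rows are matched, evaluate (2) for $L'$ at the corresponding guesses. In the correct branch, (6) shows that each term changes by at most $2B\epsilon$. There are at most $m^B$ terms, counted with their binomial weights, so the error is at most $\eta H$. Thus (1) implies simulation. □

### A.4 A missing direction forces a separation

**Lemma A2 (Indistinguishability).** *Let $(P_s,Q_s)_{s\in S}$ be finitely many pairs of problems. Suppose that:*

1. *for every batch function $|\Phi|\le1$, the mean over $s$ of $(\mathbb E_{P_s}\Phi-\mathbb E_{Q_s}\Phi)^2$ is at most $\beta$;*
2. *for every general query to $L$, the value $\mathbb E_{Q_s}\Phi$ does not depend on $s$;*
3. *$M_{Q_s}(f)\le t_0$ for all $s$ and $f$.*

*Then for $0<\gamma\le1$ the family $(P_s)$ is $\beta/\gamma^2$-hard for $L$ at level $M>t_0+\gamma$.*

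*Proof.* Consider the reference run, in which every query receives the common value $\mathbb E_{Q_s}\Phi$. This run is independent of $s$. By Markov's inequality, each of its answers is invalid for $P_s$ with probability at most $\beta/\eta^2$. Likewise, each model it returns has $M_{P_s}>t_0+\gamma$ with probability at most $\beta/\gamma^2$. Let the oracle give the reference answer whenever it is valid. A union bound gives success probability at most $q\beta/\eta^2+n\beta/\gamma^2$.

For Gaussian noise, add noise of the same variance to the reference answers. By the chain rule, $\mathrm{KL}(\text{reference run}\,\|\,\text{run under }P_s)$ has mean at most $q\beta/(2\eta^2)$ over $s$. Pinsker's and Jensen's inequalities bound the mean total variation distance by $\sqrt{q\beta}/(2\eta)$. Adding $n\beta/\gamma^2$ gives the second bound. □

**Proof of Theorem 1(b).** Take $v\in N_L(V)\setminus N_{L'}(V)$. By Lemma 1(a), there are a form $D'$ of $L'$ and vectors $b_2,\dots,b_r\in V$ with $D'(v,b_2,\dots,b_r)\ne0$. Identify these measures with their densities, and rescale them so that their sup norms add to at most one.

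Since $M$ is informative, some nonnegative table $\nu^*$ has $G=M(\nu^*)-M_0>0$. Pad it with zero rows, and index its rows by $e\in\{\pm1\}^k$. Let $o(e)$ be the output of row $e$, and let $w(e,y)$ be $2^k$ times its density. Then $w\ge0$, and its mean over $e$ is one.

*The family.* The covariates are an index $i\in\{1,\dots,d\}$, signs $\zeta_1,\dots,\zeta_r$, and strings $z_1,\dots,z_k\in\{\pm1\}^d$. Let $\mu$ be uniform on this finite set. For nonzero $s\in\{0,1\}^d$, let $\chi_s$ be the parity of the coordinates selected by $s$, and put $e_s(z)=(\chi_s(z_1),\dots,\chi_s(z_k))$. Set $\lambda=G/(8B)$ and
$$\psi_s=s_i\zeta_1v(y)+\sum_{j=2}^r\zeta_jb_j(y).$$
Define $P_s$ and $Q_s$ by their densities relative to $\mu\otimes\pi$:
$$p_s=(1-\lambda)\,w(e_s(z),y)+\lambda(1+\psi_s),\qquad q_s=1+\lambda\psi_s.$$
Both are probability densities with outcome marginal $\pi$.

Changing a subject's law by $\lambda$ in total variation changes $M$ by at most $2B\lambda=G/4$. So under $P_s$ the model $o(e_s(z))$ has $M\ge M_0+3G/4$, while under $Q_s$ every model has $M\le M_0+G/4$. Take $t=M_0+G/2$ and $\gamma=G/4$.

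*$L'$ finds the key.* Under $P_s$,
$$A(\zeta_1\mathbf 1\{i=i_0\})=\lambda s_{i_0}v/d,\qquad A(\zeta_j)=\lambda b_j\quad(j\ge2).$$
The form $D'$ at these vectors equals $\lambda^rs_{i_0}D'(v,b_2,\dots,b_r)/d$. By Lemma 1(b), $O(1)$ nonadaptive queries at precision $\Omega(1/d)$ determine each bit $s_{i_0}$. Knowing $s$, the learner outputs $o(e_s(z))$.

*$L$ does not.* Under $Q_s$, the table of any model has rows in $V$. The first term of $\psi_s$ contributes multiples of $v$ to these rows, and the multiples add to zero. By Lemma 1(a), every multiple of $v$ is invisible to $L$ on $V$, so this term does not affect $L$. Hence $L_{Q_s}(f)$ is independent of $s$. The covariate space is finite, so the conclusion passes to limits of linear combinations. This is condition 2 of Lemma A2.

For condition 1, expand $w(e,y)-1$ in the nonconstant characters of $e$. The coefficients are bounded by one. Then $p_s^{\otimes B}-q_s^{\otimes B}$ is a sum, over nonempty $I\subseteq\{1,\dots,B\}\times\{1,\dots,k\}$, of terms
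$$F_{I,s}\prod_{(l,j)\in I}\chi_s(z_{l,j}).$$
Here $z_{l,j}$ is the $j$th string of subject $l$, the factor $F_{I,s}$ does not involve the strings, and $|F_{I,s}|\le2^B$.

Condition on everything except the strings. For fixed $I$ the displayed characters are distinct for distinct $s$. By Parseval's identity, the squares of the corresponding Fourier coefficients of $\Phi$ add to at most one. Applying Jensen's inequality to the conditioning and Cauchy–Schwarz to the sum over $I$ gives
$$\sum_s(\mathbb E_{P_s}\Phi-\mathbb E_{Q_s}\Phi)^2\le4^{B}4^{kB}.$$
There are $2^d-1$ values of $s$, so Lemma A2 applies with $\beta=O(2^{-d})$ and $t_0=M_0+G/4$. □

**Necessity of (1) for any simulation.** Keep $v,b_j,D'$ as above. Let the covariates consist of signs $\zeta'_1,\dots,\zeta'_d,\zeta_2,\dots,\zeta_r$. Relative to the uniform law times $\pi$, consider the $d$ densities
$$1+\zeta'_iv(y)+\sum_{j\ge2}\zeta_jb_j(y),\qquad i=1,\dots,d.$$
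Now $A(\zeta'_l)=\mathbf 1\{l=i\}v$ and $A(\zeta_j)=b_j$. So $L'$ identifies $i$ with a fixed output set and a precision independent of $d$. As above, every value of $L$ is the same for all $i$. A simulator receiving exact values must therefore list all $d$ indices, and no finite overhead works for every $d$. This completes the proof of Theorem 1. □

### A.5 Consequences for metrics

**Proof of Theorem 2.** (a) Take outputs $\{\pm1\}^K$ and the loss $\ell'(o,y)=o_y$. A statistical query $\phi$ is its value at a randomized model with mean $(\phi(x,y))_y$. Condition (1) holds with $L=M$, so Theorem 1(a), with $m=2^K$, produces $\mathrm{poly}(1/\eta)$ candidates. Query $M$ on each to within $\eta/2$ and return the best.

(b) If $\widehat M$ is within $\varepsilon/\Lambda$ of $M_P(f)$, then $h(\widehat M)$ is within $2\varepsilon$ of $\widetilde L_P(f)$. The algorithm can thus be run on queries to $M$ at precision $\varepsilon/\Lambda$, and Theorem 1(b) applies. □

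**Proof of Corollary 1.** Proportional nonzero forms have the same invisible directions by Proposition 1(b).

Conversely, suppose the objective with form $\omega$ simulates the one with form $\omega'$. Let $U=\{v:\omega(v,\pi)=0\}$, which has codimension at most one. If $v\in U$ and $\omega(v,b)=0$, then (1) on $\operatorname{span}(\pi,v,b)$ gives $\omega'(v,b)=0$. So for each $v\in U$, the functional $\omega'(v,\cdot)$ is a multiple of $\omega(v,\cdot)$.

The map $\omega(v,\cdot)\mapsto\omega'(v,\cdot)$, for $v\in U$, is therefore well defined and linear. Every nonzero vector of its domain is an eigenvector, so it is multiplication by a scalar $\lambda$. The alternating form $\omega'-\lambda\omega$ vanishes whenever one argument lies in $U$. Since $U$ has codimension at most one, it vanishes identically. □

### A.6 The Gaussian linear Cox model

**Proof of Theorem 3(a).** The forms of the discrete-time likelihood span the dual of $\mathbb R^K$. By Lemma 1(b), $O(1)$ value queries at precision $\eta$ therefore estimate any $A(g)$ to within $O(\eta)$.

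Fix $0<\epsilon\le1/4$. Maintain an invertible matrix $W$, initially $I$, such that $S=W\Sigma W^\top\preceq I$. Each product $(WX)_i(WX)_j$ has second moment at most three, so clipping it at level $T$ changes its mean by at most $3/T$. Hence $O(d^2)$ queries at precision $1/\mathrm{poly}(d/\epsilon)$ give a symmetric $\widehat S$ with $\|\widehat S-S\|_{\rm op}\le\epsilon$. Replace $W$ by $(\widehat S+\epsilon I)^{-1/2}W$.

If $\lambda$ is the least eigenvalue of $S$, then
$$S\preceq\widehat S+\epsilon I\preceq(1+2\epsilon/\lambda)S.$$
So the new covariance is at most $I$, and its least eigenvalue $\lambda'$ satisfies $1/\lambda'\le1+2\epsilon/\lambda$. After $\lceil\log_2\kappa\rceil+1$ rounds we have $1/\lambda\le1+6\epsilon$.

Write $\xi=\langle b,WX\rangle$. Then $b^\top Sb=1$, so $\|b\|_2\le2$ and $\|Sb-b\|_2\le12\epsilon$. Since $Y$ depends on $X$ only through $\xi$, Gaussian conditioning gives
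$$\mathbb E[WX\,\mathbf 1\{Y=y\}]=\mathbb E[\xi\,\mathbf 1\{Y=y\}]\;Sb.$$
For some $y$ the scalar factor is a known positive constant. So $O(d)$ further clipped queries give $\hat b$ within $\epsilon$ of $Sb$. The score $f(x)=\langle\hat b,Wx\rangle$ then has $\mathbb E(f-\xi)^2\le(13\epsilon)^2$. Take $\epsilon=\gamma/13$.

Finally, $f$ and $\xi$ are jointly Gaussian at angle $O(\gamma)$, so they order a given pair differently with probability $O(\gamma)$. A union bound over the pairs in a batch proves the claim for rank metrics. □

**Proof of Theorem 3(b).** Put $\sigma=\kappa^{-1/2}\le1/2$. There are $N=\lfloor e^{d/16}\rfloor$ unit vectors with pairwise inner products at most $1/2$ in absolute value. Indeed, for normalized random sign vectors each pair violates this with probability at most $2e^{-d/8}$, and there are fewer than $N^2/2$ pairs.

For each such vector $u$, let $P_u$ have
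$$\Sigma=I-(1-\sigma^2)uu^\top,\qquad\theta=u/\sigma.$$
Let $Q_u$ have the same two marginals, with $X$ and $Y$ independent. We check the conditions of Lemma A2.

By (4), the average of any general query to $L$ over independent outcomes is constant in the covariates. This gives condition 2. Likewise $M_{Q_u}(f)=M_0$ for every $f$, which gives condition 3.

For condition 1, let $p_u,q_u$ be the densities relative to $N(0,I)\otimes\pi$, and take inner products under that measure. Both densities depend on $x$ only through $\langle u,x\rangle$. Both are bounded by $1/(\sigma\min_y\pi_y)$. Therefore $\Delta_u=p_u^{\otimes B}-q_u^{\otimes B}$ satisfies
$$\|\Delta_u\|^2=O(\sigma^{-B}).$$

Let $u\ne u'$ and $c=\langle u,u'\rangle$. The bivariate standard normal density with correlation $c$, divided by the product of its marginals, is
$$m_c(z,z')=(1-c^2)^{-1/2}\exp\Big(\frac{2czz'-c^2(z^2+z'^2)}{2(1-c^2)}\Big).$$
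Each of the four inner products between $\{p_u,q_u\}$ and $\{p_{u'},q_{u'}\}$ equals $\mathbb E\,m_c(Z,Z')$. Here $Z,Z'$ are drawn independently given a common $Y\sim\pi$, from the respective conditional laws of the two projections. In every case, each of $Z,Z'$ has marginal law $N(0,\sigma^2)$.

For $|c|\le1/2$, the exponent is at most $R=(Z^2+Z'^2)/2$ in absolute value. By convexity of $s\mapsto se^s$ on $[0,\infty)$,
$$\mathbb E[Re^R]\le\mathbb E[Z^2e^{Z^2}]=\sigma^2(1-2\sigma^2)^{-3/2}\le3\sigma^2.$$
All four inner products are thus $(1-c^2)^{-1/2}(1+O(\sigma^2))$. The quantity $\langle\Delta_u,\Delta_{u'}\rangle$ is the alternating sum of their $B$th powers. The leading terms cancel, leaving $O(\sigma^2)$.

The Gram matrix of the $\Delta_u$ therefore has largest eigenvalue $O(\sigma^{-B}+N\sigma^2)$. For $|\Phi|\le1$,
$$\frac1N\sum_u\langle\Phi,\Delta_u\rangle^2=O\Big(\frac{\sigma^{-B}}N+\sigma^2\Big)=O(\kappa^{-1}),$$
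because the assumption on $\kappa$ gives $\sigma^{-(B+2)}\le e^{d/16}\le2N$.

Lemma A2 now gives the hardness claim. Taking $L=M$ and arguing as in Theorem 2(b) gives the statement for value-monotone objectives. □
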